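\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hO}{\widehat{\mathcal{O}}}

\title{A Short Proof of the Regret Bound for\\ Collaborative Heterogeneous Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chawla, Vial, Shakkottai and Srikant (ICML 2023) bounded the regret of $N$ agents who exchange arm recommendations by gossip, when each agent faces one of $M$ bandits and does not know who else faces the same one. We give a short, self-contained proof of their theorem. It uses one random time and no couplings, and it replaces the rumor spreading machinery by a single application of the Cauchy--Schwarz inequality. The resulting bound is fully explicit and implies the original one term by term.
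\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB), a learner pays for each suboptimal arm that it has to explore. Several learners can share this cost: each explores a few of the $K$ arms and occasionally asks another for a recommendation. Chawla, Vial, Shakkottai and Srikant \cite{CVSS} showed that this works even when the agents face $M$ different bandits and cannot tell whose advice applies to them. Their main result \cite[Theorem 1]{CVSS} concerns this \emph{context unaware} scenario. It says that an agent who is responsible for $S$ arms pays logarithmic regret only for those arms and for the best arms of the other bandits. Everything else costs an additive term that does not depend on the horizon.

\medskip
\noindent{\bf Problem Motivation:} Most of the proof in \cite{CVSS} goes into the additive term. It introduces stabilization and spreading times for every agent, and it imports an estimate on wrong recommendations from \cite{CSGS}. It then couples the spread of each best arm to a noisy rumor process, couples that process to a noiseless one through four claims of \cite{VSS22}, and appeals to a conductance bound for rumor spreading (cf.\ \cite{CLP}). We show that none of this is needed.

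\subsection{Key Contributions}
{\bf Spreading in one inequality:} Suppose that $x$ of the $n$ agents facing a bandit have been reached by its best arm. We show that one round of gossip shrinks $n/x-1$ in expectation by a factor $1-\Omega(1/M)$, whatever the value of $x$ (Lemma \ref{lem:spread}). This calculation replaces the noisy-to-noiseless coupling and the conductance bound.

\medskip
\noindent{\bf One random time:} We follow the gossip over a \emph{fixed} window of phases, from $j$ to $2j$, instead of starting it at a random stabilization time. If the contacts in the window reach everyone and the empirical means are accurate from phase $j$ on, the regret bound holds deterministically. A union bound joins the two events, so we never have to consider how they depend on each other.

\medskip
\noindent{\bf Upper bound:} Theorem \ref{thm:main} implies \cite[Theorem 1]{CVSS} with the same hypotheses and constants (Corollary \ref{cor:orig}). It also lowers the leading constant from $4\alpha$ to $3.6\alpha$, an additive term of order $NK^2S$ to order $NK$, and the cost of spreading to order $(M\log N)^\beta$. We do not revisit the partially context aware scenario or the lower bounds of \cite{CVSS}.

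\subsection{Related Work}
The closest work is \cite{CVSS}, whose proof is the only earlier one that we know. Its algorithm is GosInE \cite{CSGS}, which builds on \cite{SGS}, with the update rule of Newton, Ganesh and Reeve \cite{NGR}. We keep the plan of \cite{CSGS}, which is to charge all time until the best arm has spread and to identify the most played arm by pigeonhole. The count of suboptimal pulls is the UCB argument of \cite{ACF}. Controlling recommendations directly through the empirical means, without a union bound over active sets, is already done in \cite{NGR} for a single bandit. The analyses in \cite{NGR,VSS21} also avoid rumor spreading theorems, but on the complete graph they wait for each agent to contact the original holder of the best arm. That takes order $N$ phases and costs order $N^\beta$, which is too much for the theorem considered here.

The sets that we track have the law of the noisy rumor process of \cite{VSS22,CVSS}. Logarithmic spreading time on the complete graph is classical \cite{FG,KSSV}, and we claim no novelty for it. Doerr and Kostrygin \cite{DK} obtain sharp spreading times from first and second moments when the growth rate is of constant order, and \cite{ORSS} allows varying transmission probabilities. Both treat a growing and a shrinking regime separately. Potential functions have been used for rumor spreading before, for example in \cite{Gia}, and iterating an expected contraction is the method of multiplicative drift \cite{DJW}. Our proof uses none of these works as a black box.

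\section{Problem Setup}
\label{sec:setup}
We use the model and notation of \cite{CVSS}. The agents $[N]$ are partitioned into groups $\cI_1,\dots,\cI_M$, where $2\le M<N$. The group sizes satisfy $N_m:=|\cI_m|\ge c_1N/M$ for an absolute constant $c_1\in(0,1]$. Agents in $\cI_m$ face bandit $m$, which has $K\ge2$ arms with means $\mu_{m,k}\in[0,1]$ and a unique best arm $k^*(m)$. Put
\[
\Delta_{m,k}=\mu_{m,k^*(m)}-\mu_{m,k},\qquad
\Delta_m=\min_{k\ne k^*(m)}\Delta_{m,k},\qquad
\Delta=\min_m\Delta_m,\qquad
\cB=\{k^*(m):m\in[M]\}.
\]
At time $t$, agent $i\in\cI_m$ plays an arm $I_t^{(i)}$ and observes its mean plus noise $\delta_t^{(i)}$. The noise is $1$-subgaussian, that is, $\E[\exp(\lambda\delta_t^{(i)})]\le e^{\lambda^2/2}$ for all real $\lambda$. The network is complete: in the $j$th round of communication, $i$ contacts an agent $H_j^{(i)}$ drawn uniformly from $[N]\setminus\{i\}$. All noise variables and contacts are independent. The regret of $i$ is $R_T^{(i)}=\sum_{t=1}^T\Delta_{m,I_t^{(i)}}$. Logarithms are natural.

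\section{\emph{Context Unaware} Algorithm}

\subsection{Algorithm Description}
\label{sec:alg}
We recall \cite[Algorithm 1]{CVSS}, which has two parameters $\alpha$ and $\beta$.

\medskip
\noindent{\bf Initialization:} Let $A_j=\lceil j^\beta\rceil$. Phase $j\ge1$ consists of the $L_j:=A_j-A_{j-1}$ times in $(A_{j-1},A_j]$. Agent $i$ is given a \emph{sticky set} $\hS^{(i)}$ of $S\ge1$ arms, and its first \emph{active set} is $S_1^{(i)}=\hS^{(i)}$.

\medskip
\noindent{\bf UCB within a phase:} Write $T_k^{(i)}(t)$ and $\widehat\mu_k^{(i)}(t)$ for the number of plays and the average reward of arm $k$ at agent $i$ through time $t$. At time $t$ of phase $j$, the agent plays an arm $k\in S_j^{(i)}$ that maximizes the index
\begin{equation}\label{eq:index}
\widehat\mu_k^{(i)}(t-1)+\sqrt{\alpha\log t\,/\,T_k^{(i)}(t-1)}.
\end{equation}
An unplayed arm has index $+\infty$.

\medskip
\noindent{\bf Recommendation and update:} At the end of phase $j$, agent $i$ recommends the arm $\hO_j^{(i)}$ that it played most in that phase, and sets
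\begin{equation}\label{eq:update}
S_{j+1}^{(i)}=\hS^{(i)}\cup\Big\{\hO_j^{(i)},\ \hO_j^{(H_j^{(i)})}\Big\}.
\end{equation}
Thus at most $S+2$ arms are active. All ties may be broken by any rule that depends only on the past.

\medskip
\noindent{\bf Remark:} The index in \cite{CVSS} is printed with $\log T$ in place of $\log t$. We take this to be a misprint. The horizon is not an input to the algorithm, and the lemma imported from \cite{CSGS} is proved for the index \eqref{eq:index}. Moreover, Appendix \ref{app:read} shows that the theorem would be false with $\log T$.

\subsection{Assumption on the Sticky Set}
As in \cite{CVSS}, each group must start with its own best arm.

\begin{assume}\label{as:sticky}
Every group $\cI_m$ contains an agent $i_m^*$ whose sticky set contains $k^*(m)$.
\end{assume}

\subsection{Regret Guarantee}
For $i\in\cI_m$, let $\cD^{(i)}=(\hS^{(i)}\cup\cB)\setminus\{k^*(m)\}$. Define
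\[
q=\min\Big\{j\ge1:\ \frac{L_j}{S+2}\ge1+\frac{4\alpha}{\Delta^2}\log A_j\Big\}.
\]
Since $L_1=1$, we have $q\ge2$.

\begin{theorem}\label{thm:main}
Let $\alpha>10$ and $\beta>2$, and let all agents run the algorithm of Section \ref{sec:alg}. Under Assumption \ref{as:sticky}, for every $m\in[M]$, $i\in\cI_m$ and $T\ge1$,
\[
\E[R_T^{(i)}]\le A_{2q}+K+\frac{\pi^2}{6}6^\beta NK
+e^2\,\Gamma(\beta+1)\Big(\frac{18M\log N}{c_1}\Big)^{\beta}
+\sum_{k\in\cD^{(i)}}\frac{3.6\,\alpha}{\Delta_{m,k}}\log T .
\]
\end{theorem}

\noindent{\bf Remarks:}

\smallskip
\noindent{\bf 1. The original bound} - Define $\tau_m^*$ like $q$, with $\Delta_m$ in place of $\Delta$. The following is \cite[Theorem 1]{CVSS}.

\begin{corollary}\label{cor:orig}
Under the same hypotheses,
\begin{equation}\label{eq:orig}
\E[R_T^{(i)}]\le\lceil(\tau^*)^\beta\rceil+(K+g)\frac{\pi^2}{3}+g_{\mathrm{spr}}
+\sum_{k\in\cD^{(i)}}\frac{4\alpha}{\Delta_{m,k}}\log T,
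\end{equation}
where $\tau^*=2\max\{2,\max_m\tau_m^*\}$,
\[
g=\frac{N(2^\beta+1)2^{\beta(\frac\alpha2-3)}(S+1)}{\frac\alpha2-3}\binom K2,
\qquad
g_{\mathrm{spr}}=O\Big(M^{\beta+1}\Big(\log^2\frac NM\,\log\log\frac NM\Big)^{\beta}\Big).
\]
\end{corollary}

\begin{proof}
The largest $\tau_m^*$ belongs to the smallest gap, so $\tau^*=2q$. The function $2^{\beta a}/a$ increases for $a\ge2$, so $g\ge N\cdot2^\beta\cdot\frac{4^\beta}{2}\cdot2\cdot\frac K2\ge\frac12 6^\beta NK$. Let $g_{\mathrm{spr}}$ be the fourth term in Theorem \ref{thm:main}. Since
\[
\log N\le(1+\log M)\Big(1+\log\frac NM\Big)\le\beta M^{1/\beta}\Big(1+\log\frac NM\Big),
\]
we have $g_{\mathrm{spr}}=O\big(M^{\beta+1}(1+\log\frac NM)^\beta\big)$, which implies the stated order.
\end{proof}

\noindent{\bf 2. Scaling of $g_{\mathrm{spr}}$} - The $O(\cdot)$ treats $c_1$ and $\beta$ as constants. No proof can avoid the dependence on $\beta$ (Appendix \ref{app:read}). The stated order holds uniformly over $N/M\ge3$. For $N/M<3$, where the iterated logarithm can be negative, the term is $O(M^{\beta+1})$.

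\smallskip
\noindent{\bf 3. Benefit of collaboration} - Since $|\cD^{(i)}|<S+M$, sticky sets of size $\Theta(MK/N)$ give regret $O\big((MK/N+M)\Delta_m^{-1}\log T\big)$ for large $T$. Summing \eqref{eq:orig} over the agents gives the group regret bound of \cite{CVSS}.

\subsection{Proof Sketch (Theorem \ref{thm:main})}
While the empirical means are accurate, an agent that holds its best arm plays every other arm only logarithmically often. From phase $q$ on, the phases are long enough that it therefore recommends and keeps the best arm. If accuracy holds from phase $j\ge q$ on, then $k^*(m)$ travels along every chain of contacts inside $\cI_m$ that starts at $i_m^*$. Recommendations from other groups cannot displace it, so the $M$ spreading processes do not need to be disentangled. We let $\sigma$ be the first such $j$ for which these chains reach everyone by phase $2j$. After time $A_{2\sigma}$ only arms of $\cB$ are recommended, and it remains to sum the tail of $\sigma$. Appendix \ref{app:proof} gives the complete proof.

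\begin{appendices}
\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}
The proof uses two kinds of events. A time $t\ge2$ is \emph{accurate} if
\[
\big|\widehat\mu_k^{(i)}(t-1)-\mu_{m,k}\big|<\sqrt{8\log t\,/\,T_k^{(i)}(t-1)}
\]
for all $m$, all $i\in\cI_m$ and all arms $k$ that $i$ has played before time $t$. Next, given a group $m$ and a starting phase $j$, define
\begin{equation}\label{eq:V}
V_j=\{i_m^*\},\qquad V_{l+1}=V_l\cup\{i\in\cI_m:H_l^{(i)}\in V_l\}\quad(l\ge j).
\end{equation}
These sets depend only on the contacts. We say that $j$ is \emph{covering} if $V_{2j}=\cI_m$ for every $m$.

\subsection{Intermediate Results}
The first two lemmas show that both events are likely. The third is deterministic.

\begin{lemma}\label{lem:spread}
Let $h=6M\log N/c_1$. For every $j\ge1$, $\PP(j\text{ is not covering})\le e^{1-j/h}$.
\end{lemma}

\begin{proof}
Fix $m$, and write $n=N_m$ and $\Phi_l=n/|V_l|-1$. Condition on $V_l$ and let $x=|V_l|$. The number $Z$ of agents that join in the next round is binomial with parameters $n-x$ and $x/(N-1)$. Its mean is $z=x(n-x)/(N-1)\le x$, so $\E[Z(x+Z)]\le z(x+1+z)\le3xz$. By Cauchy--Schwarz,
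\[
z^2\le\E\Big[\frac{Z}{x+Z}\Big]\,\E[Z(x+Z)]\le 3xz\,\E\Big[\frac{Z}{x+Z}\Big].
\]
Hence
\[
\E[\Phi_l-\Phi_{l+1}\mid V_l]=\frac nx\,\E\Big[\frac{Z}{x+Z}\Big]
\ge\frac{nz}{3x^2}=\frac{n}{3(N-1)}\,\Phi_l\ge\frac{c_1}{3M}\,\Phi_l .
\]
Iterating from $\Phi_j=n-1$ gives $\E[\Phi_{2j}]\le ne^{-c_1j/(3M)}$. If $V_{2j}\ne\cI_m$, then $\Phi_{2j}\ge1/n$. By Markov's inequality and a union bound, the probability $p$ that $j$ is not covering satisfies
\[
p\le\sum_mN_m^2\,e^{-c_1j/(3M)}\le N^2e^{-c_1j/(3M)}.
\]
Finally, $p\le1$ and $2\log N\ge1$, so $p\le p^{1/(2\log N)}\le e^{1-j/h}$.
\end{proof}

\begin{lemma}\label{lem:acc}
For every integer $A\ge1$, $\PP(\text{some time }t>A\text{ is not accurate})\le NK/A^2$.
\end{lemma}

\begin{proof}
Fix $i$, $k$ and $t$, and let $W=\sum_{u<t}\mathbf 1(I_u^{(i)}=k)\,\delta_u^{(i)}$. Each arm is chosen before its noise is drawn, so successive conditioning gives $\E[\exp(\pm\lambda W-\lambda^2T_k^{(i)}(t-1)/2)]\le1$. For $1\le s<t$, Markov's inequality with $\lambda=\sqrt{8\log t/s}$ yields
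\[
\PP\big(T_k^{(i)}(t-1)=s,\ |W|/s\ge\lambda\big)\le2e^{-\lambda^2s/2}=2t^{-4}.
\]
Summing over $i$, $k$, $s$ and $t>A$ gives at most $2NK\sum_{t>A}t^{-3}\le NK/A^2$.
\end{proof}

\begin{lemma}\label{lem:ucb}
Let $i\in\cI_m$ and $j\ge q$. Suppose that $k^*(m)\in S_j^{(i)}$ and that all times in phase $j$ are accurate.
\begin{enumerate}
\item[(a)] If $i$ plays $k\ne k^*(m)$ at a time $t$ in phase $j$, then $T_k^{(i)}(t)<1+3.6\,\alpha\Delta_{m,k}^{-2}\log t$.
\item[(b)] Agent $i$ recommends its best arm: $\hO_j^{(i)}=k^*(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s=T_k^{(i)}(t-1)$. We may assume $s\ge1$. By accuracy and $\alpha>8$, the index of $k^*(m)$ exceeds $\mu_{m,k^*(m)}$, while the index of $k$ is less than $\mu_{m,k}+(\sqrt8+\sqrt\alpha)\sqrt{\log t/s}$. Since $k$ was played and $\alpha>10$,
\[
s\,\Delta_{m,k}^2<(\sqrt8+\sqrt\alpha)^2\log t<3.6\,\alpha\log t.
\]

(b) Put $c=4\alpha/\Delta^2>40$. The most played arm is played at least $L_j/(S+2)$ times in the phase. By (a), it therefore suffices to show that
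\begin{equation}\label{eq:long}
L_j/(S+2)\ge1+0.9\,c\log A_j.
\end{equation}
For $j=q$ this holds by definition, even without the factor $0.9$. We check that rounding does not spoil it for larger $j$. Note that $A_q\ge L_q\ge120\log4>101$, and put $\rho=(j/q)^{\beta-1}\ge1$. As $\beta>2$, we have $A_j\le1.01j^\beta\le1.01\rho^2A_q$, so
\[
\log A_j-0.01\le2(\rho-1)+\log A_q\le\rho\log A_q.
\]
Also, $L_j$ is within $1$ of $\beta\int_0^1(j-u)^{\beta-1}du$, and $(j-u)^{\beta-1}\ge\rho(q-u)^{\beta-1}$ for $u\in[0,1]$. Thus
\[
L_j\ge\rho(L_q-2)\ge(S+2)\,c\rho\log A_q\ge(S+2)\,c\,(\log A_j-0.01).
\]
This gives \eqref{eq:long}, because $c>40$ and $\log A_j>4$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}
Let $\sigma$ be the least $j\ge q$ such that $j$ is covering and all times after $A_{j-1}$ are accurate. By Lemmas \ref{lem:spread} and \ref{lem:acc},
\begin{equation}\label{eq:tail}
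\PP(\sigma>j)\le NK/A_{j-1}^2+e^{1-j/h}\qquad(j\ge q).
\end{equation}
In particular, $\sigma$ is almost surely finite.

Fix an outcome and a group $m$, and take the sets \eqref{eq:V} with starting phase $\sigma$. We claim that, for all $l\ge\sigma$, every agent of $V_l$ has $k^*(m)$ active in phase $l$. For $l=\sigma$ this follows from Assumption \ref{as:sticky}. If it holds for $l$, then all agents of $V_l$ recommend $k^*(m)$ by Lemma \ref{lem:ucb}(b). By \eqref{eq:update}, they keep this arm and everyone who contacts them receives it, so the claim holds for $l+1$.

Since $\sigma$ is covering, every agent holds and recommends its best arm in every phase $l\ge2\sigma$. By \eqref{eq:update}, the only suboptimal arms that $i\in\cI_m$ can play after time $A_{2\sigma}$ are those in $\cD^{(i)}$. Apply Lemma \ref{lem:ucb}(a) to the last play, if any, of each such arm in $(A_{2\sigma},T]$. As all gaps are at most $1$,
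\begin{equation}\label{eq:path}
R_T^{(i)}\le A_{2\sigma}+K+\sum_{k\in\cD^{(i)}}\frac{3.6\,\alpha}{\Delta_{m,k}}\log T.
\end{equation}

It remains to bound $\E[A_{2\sigma}]$. For $j\ge2$ we have both
\[
A_{2j+2}-A_{2j}\le(2j+2)^\beta\le6^\beta A_{j-1}
\quad\text{and}\quad
A_{2j+2}-A_{2j}\le2\beta(3j)^{\beta-1}+1\le\beta3^\beta j^{\beta-1}.
\]
We use the first bound on the first term of \eqref{eq:tail} and the second on the second:
\begin{align*}
\E[A_{2\sigma}]&=A_{2q}+\sum_{j\ge q}(A_{2j+2}-A_{2j})\,\PP(\sigma>j)\\
&\le A_{2q}+6^\beta NK\sum_{j\ge2}\frac1{A_{j-1}}+e\beta3^\beta\sum_{j\ge2}j^{\beta-1}e^{-j/h}\\
&\le A_{2q}+\frac{\pi^2}{6}6^\beta NK+e^2\,\Gamma(\beta+1)(3h)^\beta .
\end{align*}
The last step uses $A_{j-1}\ge(j-1)^2$ and, since $h\ge1$,
\[
\sum_{j\ge2}j^{\beta-1}e^{-j/h}\le e^{1/h}\int_0^\infty u^{\beta-1}e^{-u/h}\,du\le e\,\Gamma(\beta)h^\beta.
\]
Taking expectations in \eqref{eq:path} proves the theorem. \qed

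\section{Reading the Original Statement}
\label{app:read}
This appendix is not used in the proof. It shows that our two conventions for reading \cite[Theorem 1]{CVSS} are forced.

\medskip
\noindent{\bf The index cannot use $\log T$:} Take $M=2$, $K=3$, $S=1$, $\beta=3$ and zero noise. Let $N$ be a multiple of $4$, let $\cI_1=[N/2]$, and let arm $1$ be best in both bandits, which the model permits. Give odd agents the sticky set $\{1\}$ and even agents the sticky set $\{2\}$, so that arm $3$ is never active. Then $\cD^{(1)}$ is empty, and the bound \eqref{eq:orig} for agent $1$ does not depend on $T$.

Suppose that the index uses $\log T$. Over any fixed number of steps and for all large $T$, each agent then plays its least played active arm, preferring arm $1$ in a tie. Consider this limiting rule run forever. At agent $2$, the difference $T_1^{(2)}-T_2^{(2)}$ never exceeds $1$. All phases have odd length, so this difference increases in every phase after which agent $2$ recommends arm $1$. Hence agent $2$ recommends arm $2$ infinitely often. Each time, agent $1$ contacts it with conditional probability $1/(N-1)$, so almost surely agent $1$ receives arm $2$ infinitely often. Since $T_2^{(1)}\le T_1^{(1)}$ at all times, it plays that arm within two steps of each receipt. The limiting rule thus has infinite total regret. By monotone convergence, $\E[R_T^{(1)}]\to\infty$ under the index with $\log T$, which contradicts \eqref{eq:orig}.

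\medskip
\noindent{\bf The constant in $g_{\mathrm{spr}}$ depends on $\beta$:} Fix $\alpha$ and an instance with $N/M\ge3$ in which two agents of $\cI_1$ lack $k^*(1)$ in their sticky sets. With probability $(N-1)^{-2j}$ they contact only each other in the first $j$ rounds. So each has expected regret at least $\Delta_1(N-1)^{-2j}j^\beta$ at $T=A_j$. For large $\beta$ we have $\tau^*=4$. If the constant in $g_{\mathrm{spr}}$ did not depend on $\beta$, the right side of \eqref{eq:orig} at $T=A_j$ would be at most $C^\beta$ for all large $\beta$, with $C$ independent of $j$. Fixing $j>C$ and letting $\beta\to\infty$ gives a contradiction.
\end{appendices}

\end{document}
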